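# Optimal bounds for algorithm configuration: Multilevel dual approximability and a knife-edge at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of instances needed to tune an algorithm depends on how its performance varies with the parameters. Balcan, Sandholm and Vitercik (2020) bounded the generalization error when this dependence is $L^\infty$-close to a simple function. Their bound pays the full approximation error, however large the sample is. We prove a stronger inequality that uses approximations of every complexity at once. On $N$ instances, the error at complexity $d$ is discounted by $\sqrt{d/N}$, with no logarithmic loss. Errors may depend on both the instance and the parameter, and they may be measured in $L^p$ under one worst-case distribution over parameters. The inequality holds for every $p>2$ and fails for every $p\le2$. For every distribution of $L^\infty$ errors, it gives the worst-case Rademacher complexity and the minimax excess risk up to universal constants.

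## 1 Introduction

Solvers are often configured by trying parameter settings on training instances and keeping the best one. A generalization bound says when the measured performance can be trusted on new instances.

Write $f_r(x)$ for the performance of parameter $r$ on instance $x$, and let $\mathcal F=\{f_r\}$. This class is usually studied through its *dual functions* $f_x^*(r)=f_r(x)$. Balcan, Sandholm and Vitercik [9] showed that the duals need only be close to those of a simple class $\mathcal G=\{g_r\}$. Their main theorem bounds the Rademacher complexity on a sample $S=(x_1,\dots,x_N)$:

$$\widehat{\mathfrak R}_S(\mathcal F)\le\widehat{\mathfrak R}_S(\mathcal G)+\frac1N\sum_{i=1}^N\|f^*_{x_i}-g^*_{x_i}\|_\infty.\tag{1}$$

They also showed that approximation in Lebesgue $L^p$, for $p<\infty$, gives no guarantee.

Inequality (1) can be wasteful in two ways. Its last term does not decrease with $N$. It also charges every instance for its own worst parameter, although a learner chooses one parameter for all instances.

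**Our contributions.** Theorem 4.1 contains (1) and addresses both losses. It takes approximating classes of pseudo-dimension below $1,2,4,\dots$, with no further structure. Any chosen part of the error is paid for with coefficient exactly one. What remains at level $k$ is discounted by $\sqrt{2^k/N}$.

- *The norm.* The remainders are measured in $L^p(P)$, where one worst-case distribution $P$ is shared by all instances and levels. Every $p>2$ works, and no $p\le2$ does (Theorem 4.8).
- *Optimality.* For $L^\infty$ errors, the bound is attained up to a constant for every array of errors that is nonincreasing in the level. For every distribution of such errors, no learner can beat it (Theorem 4.9).
- *Rates.* Suppose the mean error at pseudo-dimension $d$ is $d^{-\theta}$. Optimizing (1) over the level calls for order $\eta^{-2-1/\theta}$ instances to reach accuracy $\eta$. The true order is $\eta^{-\max\{2,\,1+1/\theta\}}$, with an extra factor $\log^2(1/\eta)$ at $\theta=1$ (Corollary 4.7).

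**Related research.** Most guarantees for algorithm configuration require exactly structured duals [6, 7, 14, 18]. Structured surrogates for the duals are used in [8].

The closest general results concern the fat-shattering dimension. Rudelson and Vershynin [19] showed that it can replace entropy in Dudley's integral. Following Aiyer et al. [1], Alon, Hanneke, Moran and Waknine [4] obtained uniform convergence at both the optimal scale and the optimal rate; see also Zou [20] for partial concept classes. These results use one margin for all instances and functions. The Rademacher bound implied by [19] and the main upper bound of [4] both follow from Theorem 4.1 with constant errors (Remark 4.4). Our hypotheses allow the fat-shattering dimension to be infinite at every nontrivial scale.

Standard chaining with Haussler's covering bound also gives a multilevel estimate. It resembles Corollary 4.3 with $p=2$, but each term has an extra factor $\sqrt{\log(1/\text{error})}$. Obtaining matching bounds requires a different argument.

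Our proofs borrow several ideas.

- Thresholding a real-valued class into partial classes appears in [1, 4, 10].
- Lemma A.1 is a weighted, fractional form of a covering theorem in [4], and we do not claim it as new. Our proof adapts the shattered-set potentials of [3, 13]; see also [12].
- Chaining with fractional covers appears in [2], and chaining with mutual information in [5].
- Working with the law of the maximizer goes back to Fernique; see [15]. Splitting into an $\ell_1$ part and a chaining part is familiar from the Bernoulli theorem [11].
- The lower bound uses a splitting and grouping argument of Montgomery-Smith [17], together with Assouad's method.

## 2 Notation and background

Throughout, $C$ and $c$ are positive universal constants whose values may change, and $t_+=\max\{t,0\}$. The sample size is $N$, and $K=\lfloor\log_2N\rfloor$. Statements about random samples assume the usual measurability conditions.

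### 2.1 Problem definition

Let $\mathcal F=\{f_r:r\in\mathcal R\}$ consist of functions $\mathcal X\to[0,1]$. A learner receives $S\sim\mathcal D^N$ and returns a parameter $r$. Its *excess risk* is $\mathbb E_{\mathcal D}f_r-\inf_{r'}\mathbb E_{\mathcal D}f_{r'}$. With independent uniform signs $\sigma_i$, define

$$\widehat{\mathfrak R}_S(\mathcal F)=\frac1N\,\mathbb E_\sigma\sup_{r}\sum_{i=1}^N\sigma_if_r(x_i).$$

Two standard facts [16] turn bounds on this quantity into learning guarantees. Empirical risk minimization has expected excess risk at most $2\mathbb E\widehat{\mathfrak R}_S(\mathcal F)$. Also, with probability at least $1-\delta$,

$$\sup_r\Big|\frac1N\sum_if_r(x_i)-\mathbb E_{\mathcal D}f_r\Big|\le2\mathbb E\widehat{\mathfrak R}_S(\mathcal F)+\sqrt{\frac{\ln(2/\delta)}{2N}}.\tag{2}$$

### 2.2 Integer programming algorithm configuration

In the running example of [9], $x$ is an integer program with $n$ variables, and $r\in[0,1]$ mixes two branching scores. The value $f_r(x)$ is the size of the search tree, capped at $\kappa$ and rescaled to $[0,1]$. In that model each dual is piecewise constant with at most $n^{2(\kappa+1)}$ pieces [7, 9].

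## 3 Dual functions and tolerances

Our proof uses only the following consequence of approximability.

**Definition 3.1.** A *tolerance* $e$ assigns to each instance $x$ a function $e_x:\mathcal R\to[0,\infty)$. A real-valued class $\mathcal F$ *$e$-shatters* $z_1,\dots,z_n$ if there are thresholds $\tau_1,\dots,\tau_n$ such that, for each $s\in\{\pm1\}^n$, some $r$ satisfies

$$s_i\big(f^*_{z_i}(r)-\tau_i\big)>e_{z_i}(r)\qquad\text{for all }i.$$

A sequence of tolerances $e_0,e_1,\dots$ is *admissible* for $\mathcal F$ if, for each $k$, no $2^k$ instances are $e_k$-shattered.

The pseudo-dimension $\operatorname{Pdim}$ is the largest size of a $0$-shattered set. Enlarging the tolerances preserves admissibility.

**Example 3.2.** Let $\mathcal G_k=\{g_{k,r}:r\in\mathcal R\}$ satisfy $\operatorname{Pdim}(\mathcal G_k)<2^k$ for each $k$. We call such a sequence a *hierarchy*. The errors $e_{k,x}=|f_x^*-g^*_{k,x}|$ are admissible, because the inequality in Definition 3.1 forces $s_i(g^*_{k,z_i}(r)-\tau_i)>0$.

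## 4 Learnability and approximability

Section 4.1 states the main inequality, Section 4.2 applies it to piecewise-constant approximation, and Section 4.3 gives the lower bounds.

### 4.1 Data-dependent generalization guarantees

**Theorem 4.1.** *Let $p\in(2,\infty]$. Let $\mathcal G=\{g_r:r\in\mathcal R\}$ be any bounded class, and let $(e_k)$ be admissible for $\{f_r-g_r:r\in\mathcal R\}$. For every sample $S$,*

$$\widehat{\mathfrak R}_S(\mathcal F)\le\widehat{\mathfrak R}_S(\mathcal G)+\frac1N\sup_P\inf_a\left\{\sum_{i=1}^N\|a_{x_i}\|_{L^1(P)}+C_p\sum_{k=0}^K\Big(2^k\sum_{i=1}^N\big\|(e_{k,x_i}-a_{x_i})_+\big\|_{L^p(P)}^2\Big)^{1/2}\right\}.$$

*Here $P$ ranges over finitely supported distributions on $\mathcal R$, $a$ ranges over tolerances, and $C_p=C\max\{1,(p-2)^{-5/2}\}$.*

*Proof sketch.* Let $P$ be the law of the parameter that best correlates with the signs. For each $k$, a randomized bisection approximates that parameter's values while revealing $O_p(2^k)$ bits about the signs. A covariance inequality then chains these approximations, charging only for the error in excess of $a$. The complete proof is in Appendix A.1. ∎

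Choosing $e_{k,x}=a_x=|f_x^*-g_x^*|$ for all $k$ gives (1), with the same constants. From now on we take $\mathcal G=\{0\}$.

To state the $L^\infty$ case, let $\nu$ be the law of a random *error profile* $\varepsilon=(\varepsilon_0,\dots,\varepsilon_K)$. Define

$$\Phi_N(\nu)=\inf_\alpha\left\{\mathbb E_\nu\alpha+\sum_{k=0}^K\sqrt{\frac{2^k}N}\,\big\|(\varepsilon_k-\alpha)_+\big\|_{L^2(\nu)}\right\},$$

where $\alpha$ ranges over nonnegative functions of $\varepsilon$.

**Corollary 4.2.** *Suppose a hierarchy satisfies $\|f_x^*-g_{k,x}^*\|_\infty\le\varepsilon_k(x)$. Let $\nu_S$ and $\nu_{\mathcal D}$ be the laws of $\varepsilon(x)$ under the empirical distribution and under $\mathcal D$. Then*

$$\widehat{\mathfrak R}_S(\mathcal F)\le C\,\Phi_N(\nu_S)\qquad\text{and}\qquad\mathbb E\widehat{\mathfrak R}_S(\mathcal F)\le C\,\Phi_N(\nu_{\mathcal D}).$$

*Proof.* Use $e_{k,x}\equiv\varepsilon_k(x)$ and $a_x\equiv\alpha(\varepsilon(x))$. For the second bound, fix $\alpha$ and apply Jensen's inequality. ∎

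For finite $p$, the supremum over parameters moves outside the average over instances. Let $\|\cdot\|_{L^p(S)}$ denote the norm under the empirical distribution.

**Corollary 4.3.** *For every hierarchy, every level $L\ge0$ and every $p\in(2,\infty)$,*

$$\widehat{\mathfrak R}_S(\mathcal F)\le\sup_r\|f_r-g_{L,r}\|_{L^1(S)}+C_p\sum_{k<L}\sqrt{\frac{2^k}N}\,\sup_r\|f_r-g_{k,r}\|_{L^p(S)}.$$

*Proof.* In Example 3.2, replace $e_k$ by $e_L$ for $k>L$, and take $a=e_L$. For any functions $h_i$,

$$\Big(\frac1N\sum_i\|h_i\|_{L^p(P)}^2\Big)^{1/2}\le\Big(\frac1N\sum_i\|h_i\|_{L^p(P)}^p\Big)^{1/p}\le\sup_r\Big(\frac1N\sum_i|h_i(r)|^p\Big)^{1/p}.$$

The second inequality also holds for $p=1$, which handles the first term. ∎

Every dual may therefore be badly approximated somewhere, provided that each parameter is bad for few instances.

**Remark 4.4.** Let $\operatorname{fat}_\gamma$ be the fat-shattering dimension with gap $\gamma$. The constant tolerance $\gamma/2$ is allowed at level $k$ whenever $\operatorname{fat}_\gamma<2^k$. Taking $a=0$ gives the Rudelson–Vershynin bound

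$$\widehat{\mathfrak R}_S(\mathcal F)\le CN^{-1/2}\int_0^1\sqrt{\operatorname{fat}_\gamma}\,d\gamma.$$

If $\operatorname{fat}_\gamma=d$, we may instead take $e_k=1/2$ for $2^k\le d$, and $e_k=a=\gamma/2$ for the other levels. This gives $\widehat{\mathfrak R}_S(\mathcal F)\le\gamma/2+C\sqrt{d/N}$, which with (2) is the main upper bound of [4].

**Remark 4.5.** The authors of [9] ask when approximation under a fixed prior $P_0$ can be useful. Random search is one such setting. Let $\mathcal F_m$ be the subclass given by $m$ independent draws $r_t\sim P_0$, made independently of $S$. For $p\ge2$,

$$\mathbb E\widehat{\mathfrak R}_S(\mathcal F_m)\le Cm^{1/p}\sum_{2^k\le\log_2m}\Big(\frac{2^k}N\,\mathbb E_x\|f_x^*-g_{k,x}^*\|^2_{L^p(P_0)}\Big)^{1/2}.$$

To see this, apply Corollary 4.2 with $\alpha=0$. The class $\mathcal F_m$ serves as its own approximation once $2^k>\log_2m$, and $\mathbb E\max_t|h(r_t)|^2\le m^{2/p}\|h\|_{L^p(P_0)}^2$.

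### 4.2 Improved integer programming guarantees

Let $\mathcal R$ be an interval, and set $j_k=2^{\lfloor2^{k-1}\rfloor}$. Duals that are piecewise constant with at most $j_k$ pieces produce at most $2^k(j_k-1)+1<2^{2^k}$ value vectors on $2^k$ instances. Approximations with $j_0,j_1,\dots$ pieces therefore form a hierarchy.

**Corollary 4.6.** *In the model of Section 2.2, let $\gamma_j^2$ be the expected squared $L^\infty$ error of the best $j$-piece approximation of $f_x^*$. For every $j\ge1$,*

$$\mathbb E\widehat{\mathfrak R}_S(\mathcal F)\le C\sqrt{\frac{\log j+\gamma_j^2\,\kappa\log n}N}.$$

For a fixed $j$, the bound in [9] cannot fall below the mean approximation error. Higher accuracy $\eta$ then requires their worst-case bound, with order $\kappa\log n/\eta^2$ instances. Corollary 4.6 multiplies this term by $\gamma_j^2$ at every accuracy. This comparison concerns orders of magnitude; we have not optimized constants or run experiments.

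Using all the levels gives a polynomial improvement, for this hierarchy or any other.

**Corollary 4.7.** *In Corollary 4.2, suppose that $\frac12\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$ and $\mathbb E\varepsilon_k\le2^{-\theta k}$, where $\theta>0$. For $N\ge2$, up to a factor depending on $\theta$, $\mathbb E\widehat{\mathfrak R}_S(\mathcal F)$ is at most*

$$N^{-\theta/(1+\theta)}\ \ (\theta<1),\qquad N^{-1/2}\log N\ \ (\theta=1),\qquad N^{-1/2}\ \ (\theta>1).$$

*In the worst case under these hypotheses, every learner has expected excess risk of at least the same order.*

The best single level in (1) gives only $\min_k\{2^{-\theta k}+\sqrt{2^k/N}\}\asymp N^{-\theta/(1+2\theta)}$. Both corollaries are proved in Appendix A.2.

### 4.3 Rademacher complexity lower bounds

The counterexample in [9] fixes Lebesgue measure, so it shows that $P$ cannot be chosen in advance. Once $P$ is adversarial, the obstruction occurs at the exponent $2$.

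**Theorem 4.8.** *For $p\in[1,2]$, Theorem 4.1 is false with any finite constant in place of $C_p$. For $p\in(2,3]$, any valid constant is at least $c(p-2)^{-1/2}$.*

*Proof.* Divide $N=m2^m$ instances into $2^m$ blocks of size $m$, and let $f_r$ be the indicator of block $r$. This class has pseudo-dimension one. Hence $e_{0,x}=f_x^*$, together with $e_k=0$ for $k\ge1$, is admissible.

With probability at least $1-1/\mathrm e$, some block has only positive signs. Thus $N\widehat{\mathfrak R}_S(\mathcal F)\ge(1-2/\mathrm e)m\ge m/4$.

With $a=0$, the expression in braces in Theorem 4.1 equals $C_p\big(m\sum_rP(r)^{2/p}\big)^{1/2}$. For $p\le2$ this is at most $C_p\sqrt m$, a contradiction as $m\to\infty$. For $p>2$, take $m=\lceil1/(p-2)\rceil$. Then $\sum_rP(r)^{2/p}\le2^{m(1-2/p)}\le2$, so $C_p\ge c\sqrt m$. ∎

**Statistical learnability.** The next theorem shows that $\Phi_N$ is the correct answer for every law of the errors, and that it limits all learners. Here a profile is a nonincreasing vector in $[0,\frac12]^{K+1}$.

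**Theorem 4.9.** *For each $N$ there is a class $\mathcal F$ with $\mathcal R=[0,1)$ as follows. Every instance $x$ carries a profile $\varepsilon(x)$, and $f_x^*$ is uniformly within $\varepsilon_k(x)$ of a piecewise-constant function with at most $j_k$ pieces. Moreover:*

1. *For any $N$ profiles, some sample $S$ with those profiles has $\widehat{\mathfrak R}_S(\mathcal F)\ge\Phi_N(\nu_S)/10$.*
2. *For any law $\nu$ of profiles and any learner, some $\mathcal D$ with $\nu_{\mathcal D}=\nu$ makes the expected excess risk at least $\Phi_N(\nu)/40$.*

The proof is in Appendix A.3. By Corollary 4.2, empirical risk minimization attains the second bound up to a universal constant, without knowing the hierarchy or $\nu$.

## 5 Conclusions

We strengthened the dual approximation theorem of [9] so that errors at all levels of complexity are combined and discounted. The resulting inequality holds exactly for $p>2$, and its $L^\infty$ form is optimal for every distribution of error profiles. We leave open the growth of the best constant as $p\downarrow2$, which lies between $(p-2)^{-1/2}$ and $(p-2)^{-5/2}$.

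## A Additional details about learnability and approximability

### A.1 Proof of the data-dependent guarantee (Section 4.1)

A *partial class* is a set $\mathcal C\subseteq\{-1,0,1\}^N$. It shatters $I\subseteq[N]$ if its restriction to $I$ contains $\{\pm1\}^I$. The empty set is shattered exactly when $\mathcal C$ is nonempty. Vectors $h$ and $w$ *conflict* at $i$ if $h_iw_i=-1$.

**Lemma A.1.** *Suppose a nonempty partial class $\mathcal C$ shatters no set larger than the integer $d\ge1$. Let $\mu$ be a finite measure on $[N]$, and let $\eta\in(0,1]$. There is a random $w\in\{\pm1\}^N$ such that, for every $h\in\mathcal C$,*

$$\Pr\big[\mu\{i:h_iw_i=-1\}\le\eta\,\mu([N])\big]\ge\exp\big(-Cd\ln^2(2/\eta)\big).$$

*Proof.* We may assume that $\mu$ is a probability measure. Put $\lambda=6d/\eta$, and give a set $I$ the weight $\prod_{i\in I}\lambda\mu_i$. For $\mathcal A\subseteq\mathcal C$, let $Z(\mathcal A)$ be the total weight of the sets it shatters. If $\mathcal A$ is nonempty, then

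$$1\le Z(\mathcal A)\le\sum_{n\le d}\frac{\lambda^n}{n!}\le(6\mathrm e/\eta)^d.$$

Write $\mathcal A_{i,s}=\{h\in\mathcal A:h_i=s\}$. Call $i$ *balanced* if $Z(\mathcal A_{i,s})>\frac23Z(\mathcal A)$ for both signs $s$. In that case, the sets shattered by both restrictions have total weight above $Z(\mathcal A)/3$. Each such set omits $i$, and its union with $\{i\}$ is shattered by $\mathcal A$. Since shattered sets have at most $d$ elements,

$$\sum_{i\text{ balanced}}\lambda\mu_iZ(\mathcal A)/3\le dZ(\mathcal A).$$

The balanced coordinates therefore have mass at most $\eta/2$.

Let $w_i^{\mathcal A}$ be a sign $s$ maximizing $Z(\mathcal A_{i,s})$. Starting from $\mathcal A=\mathcal C$, repeatedly draw $i\sim\mu$ and replace $\mathcal A$ by $\mathcal A_{i,-w_i^{\mathcal A}}$.

Suppose $h\in\mathcal A$ conflicts with $w^{\mathcal A}$ on mass greater than $\eta$. With probability at least $\eta/2$, the next draw is an unbalanced conflict. That step retains $h$ and multiplies $Z$ by at most $2/3$. There can be at most $T=\lfloor d\log_{3/2}(6\mathrm e/\eta)\rfloor$ such steps.

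Hence, with probability at least $(\eta/2)^T$, one of the first $T+1$ vectors $w^{\mathcal A}$ conflicts with $h$ on mass at most $\eta$. Output one of these vectors uniformly at random. The success probability is at least $(\eta/2)^T/(T+1)\ge(\eta/4)^T$. ∎

The next lemma carries out the chaining on a single coordinate. It assumes only one-sided approximation, which is why $a$ has coefficient one in Theorem 4.1.

**Lemma A.2.** *Let $\sigma$ be a uniform sign and $y$ a bounded random variable. Let $\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ be finite $\sigma$-algebras, with $\Sigma_0$ trivial. Suppose $v_k$ is $\Sigma_k$-measurable and $\sigma(y-v_k)\le\xi_k$, where $\xi_k\ge0$. Set*

$$m_k=\mathbb E[\sigma\mid\Sigma_k],\qquad D_k=\int_0^\infty\sqrt{\Pr(\xi_k\ge s\mid\Sigma_k)}\,ds.$$

*Then, for every $n$,*

$$\mathbb E[\sigma y]\le8\sum_{k<n}\|D_k\|_2\|m_{k+1}\|_2+4\|D_n\|_2.$$

*Proof.* A subscript $k$ on $\mathbb E$, $\Pr$ or $\operatorname{Cov}$ denotes conditioning on $\Sigma_k$. For $\tau\in\mathbb R$, put

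$$z=\mathbf 1\{y>\tau\},\qquad c_k=\operatorname{Cov}_k(\sigma,z),\qquad q=\Pr\nolimits_k(\xi_k\ge|\tau-v_k|).$$

We claim that

$$(c_k)_+\le2q,\qquad(c_k)_+-\mathbb E_k(c_{k+1})_+\le4\sqrt{q\,\mathbb E_km_{k+1}^2}.\tag{3}$$

Work on one atom of $\Sigma_k$. If $\tau\ge v_k$, then $\Pr_k(\sigma=1,z=1)\le q$. If $\tau<v_k$, then $\Pr_k(\sigma=-1,z=0)\le q$. Replacing $(\sigma,z)$ by $(-\sigma,1-z)$ reduces the second case to the first and leaves (3) unchanged.

So let $A=\Pr_k(\sigma=1,z=1)\le q$ and $B=\Pr_k(\sigma=-1,z=1)$. Then

$$c_k=(1-m_k)A-(1+m_k)B\le2q,$$

which is the first claim. For the second, we may assume $c_k>0$.

If $|m_k|>1/2$, then $c_k\le2q\le4|m_k|\sqrt q$. The claim follows because $m_k^2\le\mathbb E_km_{k+1}^2$.

If $|m_k|\le1/2$, then $c_k>0$ forces $B\le3A$, so $\mathbb E_kz^2\le4q$. The law of total covariance gives

$$c_k-\mathbb E_kc_{k+1}=\operatorname{Cov}_k(m_{k+1},\mathbb E_{k+1}z)\le2\sqrt{q\,\mathbb E_km_{k+1}^2}.$$

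This proves (3).

Now let $V_k=\int(c_k)_+\,d\tau$. Since $\int\sqrt q\,d\tau=2D_k$, integrating (3) gives

$$V_k\le4D_k,\qquad V_k-\mathbb E_kV_{k+1}\le8D_k\sqrt{\mathbb E_km_{k+1}^2}.$$

Also $\mathbb E[\sigma y]=\int c_0\,d\tau\le V_0$. Take expectations, telescope, and apply Cauchy–Schwarz. ∎

**Proof of Theorem 4.1.** By monotonicity of $L^p(P)$ norms, we may assume $2<p\le3$. Put $M=\lceil4/(p-2)\rceil$. Restrict all functions to the sample, and write

$$\phi_i=f_{x_i}^*-g_{x_i}^*,\qquad e_{k,i}=e_{k,x_i}.$$

Set $e_k=0$ for $k>K$. This is admissible on the sample because then $2^k>N$.

Let $\hat r$ be any parameter-valued function of $\sigma$, and let $P$ be its law. Fix a tolerance $a$, write $a_i=a_{x_i}$, and define

$$\zeta_{k,i}=\big(e_{k,i}(\hat r)-a_i(\hat r)\big)_+,\qquad\beta_k(i)=\|\zeta_{k,i}\|_p,\qquad y_i=\phi_i(\hat r)-\sigma_ia_i(\hat r).$$

For a possibly random vector $X\in\mathbb R^N$, write $\|X\|=(\sum_i\mathbb EX_i^2)^{1/2}$. We will show that

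$$\sum_i\mathbb E[\sigma_iy_i]\le CM^{5/2}\sum_{k\le K}2^{k/2}\|\beta_k\|.\tag{4}$$

This suffices, because $\hat r$ can be chosen to approach the supremum in $\widehat{\mathfrak R}_S(\mathcal F)$, and

$$\mathbb E\sum_i\sigma_if_{\hat r}(x_i)\le N\widehat{\mathfrak R}_S(\mathcal G)+\sum_i\|a_i\|_{L^1(P)}+\sum_i\mathbb E[\sigma_iy_i].$$

*Step 1: a randomized bisection.* No single instance is $e_0$-shattered, so $\sup_r(\phi_i-e_{0,i})\le\inf_r(\phi_i+e_{0,i})$. Hence there is a vector $v_0$ with

$$|\phi_i(r)-v_0(i)|\le e_{0,i}(r)\qquad\text{for all }i,r.\tag{5}$$

Fix a target level $k\ge0$ and let $J=Mk$. The objects defined next depend on $k$. For every integer $j\le J$, including negative ones, put

$$\ell(j)=\max\{0,\lceil j/M\rceil\},\qquad\Lambda_j=2^{(J-j)/2},\qquad b_j=\Lambda_j\beta_{\ell(j)}.$$

Define deterministic radii coordinatewise by

$$\rho_j=b_j\quad(j\le0),\qquad\rho_j=\min\Big\{\rho_{j-1},\frac{\rho_{j-1}+b_j}2\Big\}\quad(1\le j\le J).$$

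By induction,

$$\rho_j\le\sum_{t\le j}2^{t-j}b_t.\tag{6}$$

For $j=1,\dots,J$, proceed as follows. Given $v_{j-1}$, associate with each parameter $r$ the vector

$$h^{j,r}_i=\begin{cases}\operatorname{sign}\big(\phi_i(r)-v_{j-1}(i)\big)&\text{if }|\phi_i(r)-v_{j-1}(i)|>e_{\ell(j),i}(r),\\0&\text{otherwise.}\end{cases}$$

By admissibility, this partial class shatters no set of size $2^{\ell(j)}$. Draw $w_j$ from Lemma A.1 with $d=2^{\ell(j)}$, $\mu_i=\rho_{j-1}(i)^2$ and $\eta=\Lambda_j^{-p}$. Then set

$$v_j(i)=v_{j-1}(i)+\big(\rho_{j-1}(i)-\rho_j(i)\big)w_j(i).$$

Let $Q_k$ be the law of the transcript $(w_1,\dots,w_J)$. It does not depend on the realization of $\sigma$. Call a transcript *good for $r$* if

$$\sum_{i:\,h_i^{j,r}w_j(i)=-1}\rho_{j-1}(i)^2\le\Lambda_j^{-p}\|\rho_{j-1}\|^2\qquad(1\le j\le J).\tag{7}$$

Applying Lemma A.1 conditionally at each step gives, for every $r$,

$$-\ln Q_k(\text{good for }r)\le C\sum_{j=1}^J2^{\ell(j)}(J-j+1)^2\le CM^3\sum_{l=1}^k2^l(k-l+1)^2\le CM^32^k.\tag{8}$$

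*Step 2: the information revealed.* Given $\sigma$, draw $W_k$ from $Q_k$ conditioned on being good for $\hat r$, independently for each $k$. Let $\Sigma_k$ be generated by $W_0,\dots,W_k$. The transcript $W_0$ is empty, so $\Sigma_0$ is trivial.

By (8), the conditional law of $(W_0,\dots,W_k)$ has density at most $\exp(CM^32^k)$ with respect to the fixed measure $Q_0\otimes\dots\otimes Q_k$. The mutual information $I(\sigma;W_0,\dots,W_k)$ is therefore at most $CM^32^k$.

Let $m_k=\mathbb E[\sigma\mid\Sigma_k]\in\mathbb R^N$. Pinsker's inequality and the independence of the signs give

$$\|m_k\|^2\le2\sum_iI(\sigma_i;W_0,\dots,W_k)\le2I(\sigma;W_0,\dots,W_k)\le CM^32^k.\tag{9}$$

*Step 3: the accuracy of the bisection.* Fix $k$, and run the bisection with transcript $W_k$. Its endpoint $v_J$ is $\Sigma_k$-measurable. Define

$$\xi_{k,i}=\big(|\phi_i(\hat r)-v_J(i)|-a_i(\hat r)\big)_+,$$

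so that $\sigma_i(y_i-v_J(i))\le\xi_{k,i}$.

For each integer $j\le J$, let $E_{j,i}$ be the event that at least one of the following holds:

- $\zeta_{\ell(j),i}>b_j(i)$;
- $j\ge1$ and $w_j$ conflicts with $h^{j,\hat r}$ at $i$.

By Markov's inequality, the first has probability at most $\Lambda_j^{-p}$. Combining this with (7),

$$\sum_i\rho_{j-1}(i)^2\Pr(E_{j,i})\le2\Lambda_j^{-p}\|\rho_{j-1}\|^2.\tag{10}$$

Fix $i$, and suppress $i$ and $\hat r$ from the notation. We claim that, for $0\le j\le J$, if none of $E_0,\dots,E_j$ occurs then

$$|\phi-v_j|\le a+\rho_j.\tag{11}$$

For $j=0$ this follows from (5). In the inductive step, nothing changes if $\rho_j=\rho_{j-1}$. Otherwise $2\rho_j=\rho_{j-1}+b_j$, and by symmetry we may suppose $w_j=1$. Since $E_j$ fails, $\phi-v_{j-1}\ge-e_{\ell(j)}\ge-a-b_j$. By induction, $\phi-v_{j-1}\le a+\rho_{j-1}$. Subtracting $v_j-v_{j-1}=\rho_{j-1}-\rho_j$ from both inequalities proves (11).

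If no $E_j$ occurs, then $\xi_k\le\rho_J$. Otherwise there is almost surely a smallest $j$ for which $E_j$ occurs. Indeed, either $b_j\to\infty$ as $j\to-\infty$, or $\zeta_0=0$ almost surely. For this smallest $j$ we have $\xi_k\le2\rho_{j-1}$:

- If $j\ge1$, combine (11) at $j-1$ with $|v_J-v_{j-1}|\le\rho_{j-1}$.
- If $j\le0$, then $\zeta_0\le b_{j-1}=\rho_{j-1}$. Combine this with (5) and $|v_J-v_0|\le\rho_0\le\rho_{j-1}$.

Let $D_k(i)$ be the integral in Lemma A.2 for $\xi_{k,i}$. For $s>\rho_J(i)$, the event $\{\xi_{k,i}\ge s\}$ is covered by those $E_{j,i}$ with $2\rho_{j-1}(i)\ge s$. Since the square root is subadditive,

$$D_k(i)\le\rho_J(i)+2\sum_{j\le J}\rho_{j-1}(i)\sqrt{\Pr(E_{j,i}\mid\Sigma_k)}.$$

Apply Minkowski's inequality and (10), shift the index, and then use (6):

$$\begin{aligned}\|D_k\|&\le C\sum_{j\le J}\Lambda_j^{-p/2}\|\rho_j\|\\&\le C\sum_{t\le J}\Lambda_t^{1-p/2}\|\beta_{\ell(t)}\|\sum_{j=t}^J2^{-(j-t)(1-p/4)}\\&\le C\sum_{t\le J}2^{-(J-t)/M}\|\beta_{\ell(t)}\|.\end{aligned}$$

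The last line uses $p\le3$ and $(p-2)/4\ge1/M$. Every $t$ with $\ell(t)=l$ satisfies $t\le Ml$, and $\sum_{t\le Ml}2^{-(J-t)/M}\le2M\,2^{l-k}$. Therefore

$$\|D_k\|\le CM\sum_{l=0}^k2^{l-k}\|\beta_l\|.\tag{12}$$

*Step 4: summing the levels.* Apply Lemma A.2 to each coordinate, with the endpoint of the level-$k$ bisection as the $k$th approximation. Summing over coordinates and using Cauchy–Schwarz,

$$\sum_i\mathbb E[\sigma_iy_i]\le8\sum_{k<n}\|D_k\|\,\|m_{k+1}\|+4\sqrt N\,\|D_n\|.$$

Since $\beta_l=0$ for $l>K$, (12) shows that the last term tends to zero as $n\to\infty$. By (9) and (12), the remaining sum is at most

$$CM^{5/2}\sum_{l\le K}2^l\|\beta_l\|\sum_{k\ge l}2^{-k/2}\le CM^{5/2}\sum_{l\le K}2^{l/2}\|\beta_l\|.$$

This proves (4). ∎

### A.2 Proofs of the integer programming guarantees (Section 4.2)

**Proof of Corollary 4.6.** Let $\varepsilon_k(x)$ be the error of the best $j_k$-piece approximation, and take $\alpha=0$ in Corollary 4.2.

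Levels with $j_k<j$ have $2^k\le2\log_2j$ and $\varepsilon_k\le1/2$. Levels with $j\le j_k<n^{2(\kappa+1)}$ have $2^k\le4(\kappa+1)\log_2n$ and $\|\varepsilon_k\|_2\le\gamma_j$. At all later levels the error is zero. Summing the two geometric series gives the claim. ∎

**Proof of Corollary 4.7.** For $\theta\ge1$, take $\alpha=0$ and use $\mathbb E\varepsilon_k^2\le2^{-\theta k}$. For $\theta<1$, take $\alpha=\varepsilon_L$, which gives

$$\Phi_N\le2^{-\theta L}+N^{-1/2}\sum_{k<L}2^{(1-\theta)k/2}.$$

Choosing $L=\lfloor(\log_2N)/(1+\theta)\rfloor$ completes the upper bound.

For the lower bound, let $U$ be uniform on $[0,1]$ and set $\varepsilon_k=\frac12\mathbf 1\{U\le2^{-\theta k}\}$. The disjoint events $A_k=\{2^{-\theta(k+1)}<U\le2^{-\theta k}\}$ have probabilities $\pi_k=(1-2^{-\theta})2^{-\theta k}$. Put

$$u_k=\min\Big\{1,\sqrt{2^k/(N\pi_k)}\Big\}\mathbf 1_{A_k}.$$

Then $\sum_ku_k\le1$ and $\|u_k\|_2\le\sqrt{2^k/N}$. Since $\varepsilon_k\le\alpha+(\varepsilon_k-\alpha)_+$ for every $\alpha$, Cauchy–Schwarz gives

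$$\Phi_N\ge\sum_{k\le K}\mathbb E[u_k\varepsilon_k]=\frac12\sum_{k\le K}\min\Big\{\pi_k,\sqrt{2^k\pi_k/N}\Big\}.$$

Each term with $2^k\le N^{1/(1+\theta)}$ has order $N^{-1/2}2^{(1-\theta)k/2}$. Their sum has the stated order in all three cases, and Theorem 4.9 finishes the proof. ∎

### A.3 Proof of the matching lower bound (Section 4.3)

**Proof of Theorem 4.9.** *The class.* Let $n_k=\lfloor2^{k-1}\rfloor$, $I_k=\{n_k+1,\dots,n_{k+1}\}$ and $d_k=|I_k|$. Then $2^{k-1}\le d_k\le2^k$. Let $\omega_b(r)\in\{\pm1\}$ encode the $b$th binary digit of $r$.

An instance consists of a profile $\varepsilon$, indices $b_k\in I_k$ and signs $s_k$, for $0\le k\le K$. With $\varepsilon_{K+1}=0$ and $\Delta_k=\varepsilon_k-\varepsilon_{k+1}$, define

$$f_r(x)=\frac12+\sum_{k=0}^K\Delta_ks_k\,\omega_{b_k}(r)\in[0,1].$$

The terms below level $k$ depend only on the first $n_k$ digits, so their sum has at most $j_k$ pieces. The other terms contribute at most $\varepsilon_k$ in absolute value.

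*A splitting.* Fix $\nu$, and let $t_k=\sqrt{d_k/N}$. We construct a function $u_k\in[0,1]$ of the profile and a decomposition $\Delta_k=\Delta_k'+\Delta_k''$ into nonnegative parts such that

$$\|u_k\|_2\le t_k,\qquad\mathbb E[u_k\Delta_k]=\mathbb E\Delta_k'+t_k\|\Delta_k''\|_2.$$

If $\nu(\Delta_k>0)\le t_k^2$, take $u_k=\mathbf 1\{\Delta_k>0\}$ and $\Delta_k''=0$. Otherwise, by continuity, there is $\lambda>0$ for which $u_k=\min\{1,\Delta_k/\lambda\}$ has norm exactly $t_k$. In that case take $\Delta_k''=\lambda u_k$ and $\Delta_k'=(\Delta_k-\lambda)_+$.

With $\alpha=\sum_k\Delta_k'$, we have $(\varepsilon_k-\alpha)_+\le\sum_{l\ge k}\Delta_l''$. Since $\sum_{k\le l}\sqrt{2^k/N}\le5t_l$,

$$\Phi_N(\nu)\le5\sum_k\mathbb E[u_k\Delta_k].\tag{13}$$

*Part 1.* Take $\nu$ to be the empirical law of the given profiles, so that $\sum_iu_k(i)^2\le d_k$. For each $k$, distribute the indices $i$ among $d_k$ groups, always adding the weight $u_k(i)^2$ to a currently lightest group. Every group ends with weight at most $2$. Label the groups by $I_k$, let $b_k$ be the label of the instance's group, and set all $s_k=1$.

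The digits of $r$ can be chosen freely. Khintchine's inequality and then Cauchy–Schwarz give

$$N\widehat{\mathfrak R}_S(\mathcal F)=\sum_k\sum_B\mathbb E\Big|\sum_{i\in B}\sigma_i\Delta_k(i)\Big|\ge\sum_k\sum_B\Big(\frac12\sum_{i\in B}\Delta_k(i)^2\Big)^{1/2}\ge\frac12\sum_k\sum_iu_k(i)\Delta_k(i),$$

where $B$ runs over the groups at level $k$. Now apply (13).

*Part 2.* For $\vartheta\in\{\pm1\}^{n_{K+1}}$, define $\mathcal D_\vartheta$ as follows. Draw $\varepsilon\sim\nu$ and, independently, draw each $b_k$ uniformly from $I_k$. Given these, draw independent signs $s_k$ with means $-\vartheta_{b_k}u_k(\varepsilon)/4$. The excess risk of $r$ is

$$\sum_k\frac{\mathbb E[u_k\Delta_k]}{2d_k}\sum_{b\in I_k}\mathbf 1\{\omega_b(r)\ne\vartheta_b\}.$$

For $0\le h\le1/4$, the relative entropy between signs with means $h$ and $-h$ is $h\ln\frac{1+h}{1-h}\le\frac83h^2$. If $\vartheta$ and $\vartheta'$ differ only at some $b\in I_k$, it follows that

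$$\operatorname{KL}\big(\mathcal D_\vartheta^N\,\|\,\mathcal D_{\vartheta'}^N\big)\le\frac{N\,\mathbb Eu_k^2}{6d_k}\le\frac16.$$

By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\vartheta$, every learner therefore gets each digit wrong with probability at least $1/4$. Its average excess risk is at least $\frac18\sum_k\mathbb E[u_k\Delta_k]$, which by (13) is at least $\Phi_N(\nu)/40$. Some $\vartheta$ attains at least this average. ∎
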